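# Worst-Case Optimal Multilevel Contrastive Explanations for Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive explanation names features that can be changed to obtain a desired prediction. Consider any black-box classifier on $p$ uniform binary features whose target class has constant probability. Two classical theorems describe the local and global extremes. Most inputs can be explained with $O(\sqrt p)$ features if each input has its own feature set (Harper), and with $O(p/\log p)$ features if all inputs share one (Kahn, Kalai and Linial). We determine every level in between. With $k$ groups, each sharing a feature set, the worst-case number of features needed to explain all but a fixed small fraction of the inputs is
$$\Theta\!\left(\frac{p}{t\,\log(2p/t^2)}\right),\qquad t=\min\{\log_2 (2k),\sqrt p\}.$$
Moreover, every such classifier has a single tree of nested feature sets that meets this bound for all $k$ at once. Requiring a hierarchy therefore changes the worst-case bound by only a constant factor. The tree can be built in implicit form, and new inputs routed through it, with polynomially many calls to the black box. We also obtain the sharp trade-off for uniform categorical features and for the class of all distributions with independent features.

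| Number of groups $k$ | Uniform binary features | Arbitrary independent features |
|---|---|---|
| $1$ (global) | $p/\log p$ | $p$ |
| $p^{a}$, fixed $a>0$ | $p/\log^2 p$ | $p/\log p$ |
| $2^{p^{a}}$, fixed $0<a<1/2$ | $p^{1-a}/\log p$ | $p^{1-a}$ |
| $2^{\sqrt p}$ or more (local) | $\sqrt p$ | $\sqrt p$ |

**Table 1.** Worst-case number of features per group, up to constant factors, for a target class of constant probability and a fixed small fraction of unexplained inputs. One tree attains a whole column.

## 1 Introduction

A bank that rejects loan applications owes different explanations to different people. A regulator wants one list of the features through which decisions can be reversed. A loan officer wants a shorter list for each kind of customer. An applicant wants only the few changes that matter in her own case. These answers should agree: the applicant's list should be part of the officer's, and the officer's part of the regulator's.

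Natesan Ramamurthy, Vinzamuri, Zhang and Dhurandhar [1] argued for explanations organized in this way. Their method, MAME, fuses local linear surrogates into a tree that runs from individual explanations to a global one. It needs explanations that are parameter vectors. They left the contrastive case open, and identified the difficulty: instances placed in one group must have perturbations with something in common.

It is not clear in advance how much perturbations can have in common. The black box is arbitrary, so the shortest counterfactuals of different inputs may use unrelated features. Even if every number of groups admits a good grouping, the groupings need not be nested.

We answer both questions in the worst case for independent features, taking the common part of a group's perturbations to be the set of features they may change. Assume that the target class has probability at least a fixed $\varepsilon\le1/4$, and allow an $\varepsilon$ fraction of inputs to go unexplained. We find the optimal trade-off between the number of groups and the number of features per group (Table 1). We then show that one tree attains it at all levels, and give a black-box algorithm for this tree.

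The construction gives each feature a random price and finds counterfactuals of bounded total price. Such a counterfactual may use many cheap features, but these form a short list shared by all inputs. It uses few expensive features, and these determine its group. Moving the boundary between cheap and expensive moves between the levels of the tree.

## 2 Related Work

Counterfactual and contrastive explanations were developed for single instances [2, 3], and we use their formulation as feature sets [4]. Group versions include recourse rule sets [5], decision trees with an action at each leaf [6, 8], and shared translation directions [7]. These methods search for a good summary of a given model, whereas we ask which summaries must exist. The price of hierarchy in clustering [9] also compares nested with unnested solutions, though instance by instance and for metric objectives.

The two ends of our trade-off are known. The local bound $O(\sqrt p)$ is concentration of measure [10, 11], which Etesami, Mahloujifar and Mahmoody [12] made algorithmic. The global bound $O(p/\log p)$ is the coalition theorem of Kahn, Kalai and Linial [13]. For a prescribed target class it is tight for the tribes function of Ben-Or and Linial [14]. Filmus et al. [15] treat biased bits and explain why no sublinear global bound holds for a prescribed class under general product measures. Forcing *some* class is a different problem [15, 16].

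In the language of coin flipping, our adversary names $k$ coalitions in advance and picks one after seeing the input. To our knowledge, neither the sharp bound for this adversary nor its nested form was known. For a single $k$, reverse hypercontractivity [21] offers another route to a bound of order $p/t$, without the logarithmic gain or the nesting.

Our proofs borrow several ideas. The coordinate-by-coordinate coupling is Marton's [17], its exponential-moment analysis is in the style of Dembo [18], and its implementation by sampling follows [12]. Falik and Samorodnitsky [20] proved influence inequalities through martingale increments. The closest work in technique is that of Eldan, Wigderson and Wu [19]. They reveal bits in random order and let a player imitate the conditioned process, using a random set of bits together with the last ones revealed. They assume small influences and work at one density of controlled bits. The new ingredients here are prices that serve all densities together, thresholds that give the correct logarithm at each density with no influence assumption, and a rounding of cheap sets into a tree. Our lower bound uses a counting version of tribes.

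## 3 Method

Let $X=X_1\times\dots\times X_p$ carry a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_p$, and let $f:X\to Y$ be a measurable classifier. Let $A\subseteq X$ be the set of inputs that receive the target class, and put $\alpha=\mu(A)$.

For $m\in[2,\infty)$, the features are *$m$-bounded* if every $X_i$ is finite and each of its values has probability at least $1/m$. Uniform bits have $m=2$, and features binned into quartiles have $m=4$. The value $m=\infty$ means that only independence is assumed, and we set $\log_\infty Q=0$.

A set $S\subseteq[p]$ is *contrastive* for $x$ if some $z\in A$ agrees with $x$ outside $S$. Supersets of contrastive sets are contrastive.

An *explanation tree* is a rooted tree with all leaves at the same depth, in which every node is labeled by a subset of $[p]$ and every label is contained in the parent's label. It *explains* $x$ if the label of some leaf is contrastive for $x$. Assigning each explained input to one such leaf gives nested groups, and the label of each node is contrastive for all members of its group.

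The trade-off is described by
$$w(Q)=1+\log_m Q,\qquad s(t)=\frac{p}{t\,w(p/t^2)}\quad(1\le t\le\sqrt p),$$
$$s_m(p,k)=s\big(\min\{\log_2(2k),\sqrt p\}\big).$$

### 3.1 Construction Details

Fix $0<\varepsilon\le 1/4$ with $\alpha\ge\varepsilon$, and set
$$L=\log_2(1/\varepsilon),\qquad \lambda=9L,\qquad K=800L,\qquad D_i=\frac{\lambda p}{p-i+1}.$$

Given an order of the features, let $M_i(z_{\le i})$ be the probability of $A$ when the first $i$ features equal $z_{\le i}$ and the others are drawn from $\mu$. Under $\mu$ this is a martingale from $M_0=\alpha$ to $M_p=1_A$. Write $d_i=M_i-M_{i-1}$ and $\sigma_i^2=\mathbb E_\mu d_i^2$, so that $\sum_i\sigma_i^2\le 1/4$. For a prefix $z_{<i}$, define
$$r_i(a)=\frac{M_i(z_{<i},a)}{M_{i-1}(z_{<i})},$$
with $r_i\equiv1$ if the denominator is zero. Values with $r_i(a)<1$ make the target class less likely.

> **Algorithm 1: Multilevel contrastive explanations**
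>
> **Input:** the black box $f$, the target class, a sampler for $\mu$, and $m,\varepsilon$.
>
> *Build, once:*
>
> i) Order the features uniformly at random and rename them $1,\dots,p$.
>
> ii) If $m<\infty$, find positive numbers $\hat\sigma_i\ge\sigma_i$ with $\sum_i\hat\sigma_i^2\le1$, and set $\gamma_i=\hat\sigma_i\,m^{5D_i}$. If $m=\infty$, set $\gamma_i=1$.
>
> iii) Draw independent uniform prices $\pi_i\in[0,1]$. List the eligible features $E=\{i:\pi_i\le\gamma_i\}$ by increasing price.
>
> *Explain an input $x$:*
>
> iv) Start with $T=\emptyset$. For $i=1,\dots,p$: if $i\in E$ and $\pi_i<1-r_i(x_i)$, add $i$ to $T$ and draw $z_i$ with $\mu_i$-density proportional to $(r_i-1)_+$. Otherwise set $z_i=x_i$.
>
> v) Return the counterfactual $z$ and the changed set $T$.

The priced list $E$ describes the tree. For a power of two $b\ge1$, put
$$t_b=\sqrt{\frac{p}{b\,w(b)}}.$$
Let $\mathcal B=\{1,2,4,\dots,b_*\}$ consist of those $b$ with $t_b\ge1$. Call $T\subseteq E$ *affordable* if $\sum_{i\in T}\pi_i\le K$. Cut the list into consecutive blocks of length $b$, the last possibly shorter, and let $T^{(b)}$ be the union of the blocks that meet $T$.

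The nodes at level $b\in\mathcal B$ are the distinct sets $T^{(b)}$ with $T$ affordable. For $b<b_*$, the parent of $T^{(b)}$ is $T^{(2b)}$. Above level $b_*$ we place a root labeled $E$. The leaves are the affordable sets themselves, so the path of an input can be read off from $T$.

### 3.2 Guarantees

**Theorem 3.1 (One tree for all levels).** *There is an absolute constant $C$ with the following property. Let the features be independent and $m$-bounded, with $2\le m\le\infty$. Let $0<\varepsilon\le1/4$ and $\mu(A)\ge\varepsilon$. Then some explanation tree explains a set of inputs of measure at least $1-\varepsilon$, and for every integer $k\ge1$ it has a level with at most $k$ nodes whose labels all have size at most*
$$C\log^2(1/\varepsilon)\;s_m(p,k).\tag{1}$$

*Moreover, Algorithm 1 with parameter $\varepsilon/20$ can be implemented with $\mathrm{poly}(p,1/\varepsilon)$ samples and calls to $f$. With probability at least $1-\varepsilon$ over $x\sim\mu$ and the algorithm's randomness, its tree satisfies (1) for all $k$, the output $z$ lies in $A$, and $T$ is a leaf.*

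The bound cannot be improved in $p$, $k$ or $m$. This holds even if only one level is required, so that nesting plays no role.

**Theorem 3.2 (Every level is optimal in the worst case).** *There is an absolute constant $c>0$ with the following property. Let $p,k\ge1$ and $m\ge2$ be integers, and let $\mu$ be uniform on $\{1,\dots,m\}^p$. Then there is a coordinatewise increasing set $A$ with $\mu(A)\ge1/3$ such that, for any $k$ sets of size at most $c\,s_m(p,k)$, at least a third of the inputs have no contrastive set among them.*

Alphabet size $\max\{2,p\}$ gives $s_m(p,k)\ge s_\infty(p,k)/2$, so the case $m=\infty$ of Theorem 3.1 is also tight.

The passage from prices to levels is the following deterministic statement. Let $N(t)$ be the number of eligible features with price at most $1/t$.

**Lemma 3.3 (Affordable sets form a small tree).** *Suppose that*
$$N(t_b)\le Kb\,t_b\quad\text{for all }b\in\mathcal B,\qquad |E|\le Kb_*t_{b_*}.\tag{2}$$
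*Then the construction is an explanation tree. Level $b$ has at most $2^{21Kt_b}$ nodes, with labels of size at most $3Kb\,t_b$, and the tree satisfies (1) for every $k$.*

All proofs are in the appendices.

## 4 Consequences

**One ranking serves almost all local explanations.** Under (2), an affordable set has at most $Kt_b$ features beyond the first $Kbt_b$ entries of the list. Combine this with the estimates (3)–(5) of Appendix A and fix $\varepsilon$. In the setting of Theorem 3.1, there is then a single ranking of the features with the following property. All but an $\varepsilon$ fraction of the inputs have a counterfactual that, for every $1\le t\le\sqrt p$, changes only $O(t)$ features outside the top $O(s(t))$. It changes none outside the top $O(s(1))$. For uniform bits, the same counterfactual thus changes $O(\sqrt p)$ features and stays inside one fixed set of size $O(p/\log p)$.

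**Monotone models admit identical actions.** Suppose that the $X_i$ are finite and ordered and that $A$ is increasing. Then every member of a group can use the same action: raise each feature in the label to its largest value. The classifiers of Theorem 3.2 are monotone, so the trade-off is also sharp for identical actions on such models.

**A baseline for group explanations.** When $m=\infty$, steps i–iii never consult $f$. A random tree chosen without looking at the model already reaches the last column of Table 1. With independent features, groups that do no better than this column are therefore not, by their number and size alone, evidence of structure in the model.

**Dependent features with a causal model.** Independence cannot simply be dropped. If $\mu$ is uniform on $\{0^p,1^p\}$ and $A=\{1^p\}$, half of the inputs need all $p$ changes. The theorem does extend to recourse by interventions [23].

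Let the features be generated by an acyclic structural causal model with one independent noise variable per feature. Apply Theorem 3.1 to the noise variables. Suppose that changing the noise on $T$ produces a feature vector $x'\in A$. Then setting the features in $T$ to $x'_T$, with the original noise, also produces $x'$, by induction along the causal order. Hence (1) holds for sets of intervened features, with $m$ referring to the noise. Running the algorithm in this setting requires the causal model and the noise values of the input.

## 5 Conclusion

For independent features and a target class of constant probability, we have determined how the worst-case size of a shared contrastive explanation falls as the number of groups grows. The curve joins the Kahn–Kalai–Linial theorem to Harper's, and one efficiently accessible tree follows all of it.

Our optimality is worst-case. The hard classifier depends on $k$, and a particular model may admit much shorter explanations than the tree provides. We have not optimized the constants or the dependence on $\varepsilon$. Two questions remain: the sharp trade-off when groups of a non-monotone model must share feature values as well as features, and the cost of requiring that group membership follow a short readable rule.

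## References

[1] K. Natesan Ramamurthy, B. Vinzamuri, Y. Zhang, A. Dhurandhar. Model agnostic multilevel explanations. arXiv:2003.06005, 2020.

[2] S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harvard J. Law & Technology*, 2018.

[3] A. Dhurandhar et al. Explanations based on the missing: towards contrastive explanations with pertinent negatives. *NeurIPS*, 2018.

[4] A. Ignatiev, N. Narodytska, N. Asher, J. Marques-Silva. From contrastive to abductive explanations and back again. *AIxIA*, 2020.

[5] K. Rawal, H. Lakkaraju. Beyond individualized recourse. *NeurIPS*, 2020.

[6] K. Kanamori, T. Takagi, K. Kobayashi, Y. Ike. Counterfactual explanation trees. *AISTATS*, 2022.

[7] D. Ley, S. Mishra, D. Magazzeni. GLOBE-CE: a translation-based approach for global counterfactual explanations. arXiv:2305.17021, 2023.

[8] I. Chatzis, J. Liartis, A. Voulodimos, G. Stamou. Optimal recourse summaries via bi-objective decision tree learning. arXiv:2605.07598, 2026.

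[9] A. Arutyunova, H. Röglin. The price of hierarchical clustering. arXiv:2205.01417, 2022.

[10] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, 1966.

[11] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[12] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. arXiv:1907.05401, 2019.

[13] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[14] M. Ben-Or, N. Linial. Collective coin flipping. In *Randomness and Computation*, 1989.

[15] Y. Filmus, L. Hambardzumyan, H. Hatami, P. Hatami, D. Zuckerman. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. arXiv:1902.07426, 2019.

[16] E. Chattopadhyay, M. Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401, 2026.

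[17] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.

[18] A. Dembo. Information inequalities and concentration of measure. *Ann. Probab.*, 1997.

[19] R. Eldan, A. Wigderson, P. Wu. An optimal "it ain't over till it's over" theorem. arXiv:2208.03450, 2022.

[20] D. Falik, A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.*, 2007.

[21] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

[22] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] A.-H. Karimi, B. Schölkopf, I. Valera. Algorithmic recourse: from counterfactual explanations to interventions. *FAccT*, 2021.

## A Proof of Lemma 3.3

**Elementary estimates.** Since $w(b)\le w(2b)\le2w(b)$,
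$$\sqrt2\le t_b/t_{2b}\le2,\qquad t_1=\sqrt p,\qquad 1\le t_{b_*}<2.\tag{3}$$
For a power of two we have $w(b)\le b$. Thus $p/t_b^2=b\,w(b)$ lies in $[b,b^2]$, and $w(b)\le w(p/t_b^2)\le 2w(b)$. This gives
$$s(t_b)\le b\,t_b\le2s(t_b)\qquad(b\in\mathcal B).\tag{4}$$
Finally, for $t,t'\in[1,\sqrt p]$ and $R\ge1$,
$$t'\ge t/R\quad\Longrightarrow\quad s(t')\le2R\,s(t).\tag{5}$$
If $t'\le t$, this follows from the monotonicity of $w$. If $t'=ut$ with $u\ge1$, it follows from
$$w(p/t^2)\le(1+2\log_2u)\,w(p/t'^2)\le2u\,w(p/t'^2).$$

**Tree structure.** The blocks of length $b$ refine those of length $2b$. So $T^{(2b)}$ contains $T^{(b)}$ and is determined by it. Parents are therefore well defined and labels are nested.

**Label sizes.** Let $T$ be affordable. By (2), its features of price at most $1/t_b$ lie in the first $\lceil Kt_b\rceil\le2Kt_b$ blocks of length $b$. It has at most $Kt_b$ other features, since each costs more than $1/t_b$. Hence $|T^{(b)}|\le3Kb\,t_b$.

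**Number of nodes.** The features of price at most $1/t_b$ give at most $2^{2Kt_b}$ possible sets of blocks. Split the rest of $T$ into the parts
$$T_j=\{i\in T:1/t_{b'}<\pi_i\le1/t_{2b'}\},\qquad b'=2^jb\in\mathcal B,\quad j\ge0.$$
These cover the rest of $T$ because $t_{2b_*}<1$.

Put $a_j=Kt_{b'}\ge1$. Then $|T_j|\le a_j$. By (2), $T_j$ lies among the first $2Kb't_{b'}$ entries of the list, and hence among the first $3\cdot2^ja_j$ blocks of length $b$. The number of ways to choose at most $a$ objects from at most $n$, for real $0<a\le n$, is at most $(en/a)^a$. So $T_j$ gives at most $(3e2^j)^{a_j}$ sets of blocks. By (3), $a_j\le2^{-j/2}Kt_b$. The binary logarithm of the number of nodes is therefore at most
$$Kt_b\Big(2+\sum_{j\ge0}2^{-j/2}\log_2(3e2^j)\Big)\le21Kt_b.$$

**Choice of level.** Given $k$, let $t=\min\{\log_2(2k),\sqrt p\}$. Suppose that some $b\in\mathcal B$ satisfies $21Kt_b\le t/2$, and take the smallest. Then $t\ge2$, so level $b$ has at most $2^{t/2}\le2^{t-1}\le k$ nodes. Since $t_1\ge t$, we have $b>1$. Minimality and (3) give $t_b\ge t/(84K)$. By (4) and (5), the labels have size $O(K^2s(t))$.

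If there is no such $b$, then $t_{b_*}>t/(42K)$ and we use the root. Its label has size at most $Kb_*t_{b_*}=O(K^2s(t))$, again by (4) and (5). ∎

## B Proof of Theorem 3.1

Here we analyze Algorithm 1 with exact access to the $M_i$. Appendix D replaces this access by sampling. We need four lemmas. Lemma B.1 controls the martingale increments. Lemma B.2 shows that restricting changes to eligible features hardly affects the output. Lemma B.3 bounds the price, and Lemma B.4 verifies (2).

Let $\mu_A=\mu(\cdot\mid A)$. Under $\mu_A$, the prefix $z_{\le i}$ has $\mu$-density $M_i/\alpha$, and $z_i$ has conditional $\mu_i$-density $r_i$. Put $\eta=\varepsilon^5$, and let $\tau$ be the first index with $M_\tau<\eta$, or $\infty$ if there is none. Then
$$\mu_A(\tau\le p)=\alpha^{-1}\mathbb E_\mu[M_\tau1\{\tau\le p\}]\le\eta/\alpha\le\varepsilon.\tag{6}$$

We use the orthogonal (Efron–Stein) decomposition $g=\sum_{S\subseteq[p]}g_S$ on a product space [22, Chapter 8]. Conditioning on the coordinates in $J$ keeps exactly the terms with $S\subseteq J$. The degree of $g$ is the largest $|S|$ with $g_S\ne0$. For $m$-bounded features with $m<\infty$, hypercontractivity [22, Theorem 10.21] states that every $g$ of degree at most $D$ satisfies
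$$\mathbb E g^4\le(9m)^D(\mathbb E g^2)^2.\tag{7}$$

**Lemma B.1 (Large increments are negligible).** *Let $m<\infty$. Put $v_i(z_{<i})=(\int d_i^2\,d\mu_i)^{1/2}$ and $u_i=\hat\sigma_i(6\sqrt m)^{D_i}$. With probability at least $1-\varepsilon$ over the order, every choice of $\hat\sigma$ allowed in step ii satisfies*
$$\sum_i\mathbb E_\mu\big[v_i^2\,1\{v_i>2u_i\}\big]\le5\varepsilon^8.\tag{8}$$

*Proof.* Let $F=1_A$. Then $d_i$ is the sum of the $F_S$ whose last feature is in position $i$. Write $d_i=d_i'+d_i''$, where $d_i'$ contains the terms with $|S|\le D_i$.

Fix a set $S$ of $n\ge1$ features before the order is drawn, and let $\ell$ be its last position. For real $j\ge0$ we have $\Pr(\ell\le j)\le(j/p)^n$. If $n>D_\ell$, then
$$\ell<p+1-\lambda p/n\le p\big(1-(\lambda-1)/n\big).$$
This has probability at most $e^{1-\lambda}$. By orthogonality, $H=\sum_i\|d_i''\|_2^2$ has mean at most $e^{1-\lambda}\operatorname{Var}F\le\varepsilon^9$. So $H\le\varepsilon^8$ with probability at least $1-\varepsilon$.

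Define $v_i'$ and $v_i''$ from $d_i'$ and $d_i''$ as $v_i$ is defined from $d_i$. Then $v_i\le v_i'+v_i''$, so the larger of the two is at least $v_i/2$. Consequently
$$v_i^2\,1\{v_i>2u_i\}\le4v_i'^2\,1\{v_i'>u_i\}+4v_i''^2.$$
By Jensen's inequality, (7), and $\|d_i'\|_2\le\sigma_i\le\hat\sigma_i$,
$$\mathbb E\big[v_i'^2\,1\{v_i'>u_i\}\big]\le\frac{\mathbb E\,d_i'^4}{u_i^2}\le\frac{(9m)^{D_i}\sigma_i^4}{(36m)^{D_i}\hat\sigma_i^2}\le4^{-\lambda}\sigma_i^2.$$
The sum in (8) is thus at most $4^{-\lambda}+4H\le5\varepsilon^8$. ∎

Call an order *good* if the conclusion of Lemma B.1 holds. For $m=\infty$, call every order good. In the next three lemmas the order and the $\hat\sigma_i$ are fixed. The randomness is that of $x\sim\mu$, the prices, and step iv.

Given the earlier iterations of step iv, the pair $(x_i,\pi_i)$ is still independent with its original law. So a value $x_i=a$ is replaced with probability
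$$g_i(a)=\min\{\gamma_i,(1-r_i(a))_+\}.$$
Since $\int(1-r_i)_+\,d\mu_i=\int(r_i-1)_+\,d\mu_i$, the conditional density of $z_i$ is
$$\tilde r_i=1-g_i+\xi_i(r_i-1)_+,\qquad \xi_i=\frac{\int g_i\,d\mu_i}{\int(r_i-1)_+\,d\mu_i}\in[0,1],\tag{9}$$
where $\xi_i=1$ if the denominator vanishes. Thus $\tilde r_i$ lies pointwise between $1$ and $r_i$. It equals $r_i$ whenever $1-r_i\le\gamma_i$ everywhere. It depends on the past only through $z_{<i}$, so the law $\nu$ of $z$ has $\mu$-density $\rho(z)=\prod_i\tilde r_i(z_i)$.

**Lemma B.2 (Law of the output).** *For a good order, the total variation distance between $\nu$ and $\mu_A$ is at most $2\varepsilon$.*

*Proof.* If $m=\infty$, then $\tilde r_i=r_i$ and $\nu=\mu_A$. Let $m<\infty$.

The function $\phi(r,u)=r\ln(r/u)-r+u$ is convex in $u$ and has its minimum $0$ at $u=r$. Hence $\phi(r_i,\tilde r_i)\le\phi(r_i,1)$. By the chain rule for relative entropy,
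$$\mathrm{KL}(\mu_A\|\nu)\le\mathbb E_{\mu_A}\sum_ih_i\,1\{\tilde r_i\not\equiv r_i\},\qquad h_i=\int r_i\ln r_i\,d\mu_i\ge0.$$

First consider the indices $i>\tau$. We have $h_i=\mathbb E_{\mu_A}[\ln(M_i/M_{i-1})\mid z_{<i}]$, and $M_p=1$ under $\mu_A$. Telescoping gives
$$\mathbb E_{\mu_A}\sum_{i>\tau}h_i=\frac1\alpha\,\mathbb E_\mu\Big[1\{\tau\le p\}\,M_\tau\ln\frac1{M_\tau}\Big]\le\frac{\eta\ln(1/\eta)}{\alpha}\le2\varepsilon^2.$$

Now let $i\le\tau$, so that $M_{i-1}\ge\eta$. If $\tilde r_i\not\equiv r_i$, some value of feature $i$ has $|d_i|>\gamma_iM_{i-1}\ge\eta\gamma_i$. That value has probability at least $1/m$, so $v_i>\eta\gamma_i/\sqrt m$. Since $D_i\ge\lambda\ge18$,
$$(6\sqrt m)^{D_i}\le m^{3.5D_i},\qquad2\sqrt m\le m^{0.5D_i},\qquad1/\eta\le m^{D_i}.$$
Multiplying these shows that $\eta\gamma_i/\sqrt m\ge2u_i$, and so $v_i>2u_i$.

Also $h_i\le\int(r_i-1)^2d\mu_i=v_i^2/M_{i-1}^2$, and the prefix has density $M_{i-1}/\alpha$. By (8), the indices $i\le\tau$ contribute at most
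$$\frac1{\alpha\eta}\sum_i\mathbb E_\mu\big[v_i^2\,1\{v_i>2u_i\}\big]\le5\varepsilon^2.$$
Thus $\mathrm{KL}(\mu_A\|\nu)\le7\varepsilon^2$, and Pinsker's inequality finishes the proof. ∎

**Lemma B.3 (Price of the counterfactual).** *For a good order, with probability at least $1-7\varepsilon$, we have $z\in A$ and $W:=\sum_{i\in T}\pi_i\le16L$.*

*Proof.* We first show that
$$\mathbb E\big[e^{W/8}\rho(z)^{-1/2}\big]\le1.\tag{10}$$
Condition on the iterations before $i$. Where $g_i>0$ we have $\tilde r_i=1-g_i$, and $1-\sqrt{1-g_i}\ge g_i/2$. Therefore
$$\mathbb E\,\tilde r_i(z_i)^{-1/2}=\int\sqrt{\tilde r_i}\,d\mu_i=1-\frac12\int\big(1-\sqrt{\tilde r_i}\big)^2d\mu_i\le1-\frac18\int g_i^2\,d\mu_i.$$
If $i\in T$, then $\tilde r_i(z_i)\ge1$ by (9). Inserting the factor $\exp(\pi_i1\{i\in T\}/8)$ thus increases the expectation by at most
$$\int\!\!\int_0^{g_i(a)}(e^{u/8}-1)\,du\,d\mu_i(a)\le\frac18\int g_i^2\,d\mu_i,$$
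where we used $e^{u/8}-1\le u/4$ on $[0,1]$. Each iteration therefore contributes a factor of conditional mean at most one, which proves (10).

By Markov's inequality, $e^{W/8}\le\sqrt{\rho(z)}/\varepsilon$ except with probability $\varepsilon$. On $G=\{\rho>2/\alpha\}$, the density of $\nu$ is at least twice that of $\mu_A$. Lemma B.2 gives $\nu(G)\le2(\nu(G)-\mu_A(G))\le4\varepsilon$, and also $\nu(X\setminus A)\le2\varepsilon$. Outside these three events, $z\in A$ and $W\le8\ln(\sqrt2\,\varepsilon^{-3/2})\le16L$. ∎

**Lemma B.4 (Few eligible features are cheap).** *Condition (2) holds with probability at least $1-\varepsilon$.*

*Proof.* Fix $t\in[1,\sqrt p]$ and put $Q=p/t^2$. Since $w(Q)\le6Q^{1/4}$,
$$Q^{1/4}\sqrt p=Q^{-1/4}\,p/t\le6s(t).\tag{11}$$
We claim that
$$\mathbb EN(t)=\sum_i\min\{\gamma_i,1/t\}\le200L\,s(t).$$
For $m=\infty$ the sum equals $s(t)$. For $m<\infty$, split the features into two kinds.

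Those with $m^{5D_i}\le Q^{1/4}$ contribute at most $Q^{1/4}\sum_i\hat\sigma_i\le Q^{1/4}\sqrt p\le6s(t)$.

Every other feature satisfies $(p-i+1)\log_mQ<20\lambda p$. The number of these is at most
$$p\min\Big\{1,\frac{20\lambda}{\log_mQ}\Big\}\le\frac{21\lambda p}{w(Q)}.$$
Each contributes at most $1/t$, for a total of at most $21\lambda s(t)$. The claim follows because $6+21\lambda\le200L$.

Now $N(t)$ is a sum of independent indicators. The Chernoff bound and (11) give
$$\Pr\big(N(t)>400L\,s(t)\big)\le e^{-200Ls(t)/3}\le\varepsilon^{11Q^{1/4}}.$$
Apply this with $t=1$ and with each $t=t_b$, for which $Q\ge b$. The failure probabilities sum to at most $\varepsilon^{11}+\sum_{j\ge0}\varepsilon^{11\cdot2^{j/4}}\le\varepsilon$.

When none of these failures occurs, (4) gives the first part of (2). The second part follows from $|E|=N(1)$ and
$$s(1)\le p/w(b_*)=b_*t_{b_*}^2\le2b_*t_{b_*}.\qquad∎$$

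**Proof of Theorem 3.1.** By Lemmas B.1, B.3 and B.4, with probability at least $1-9\varepsilon$, condition (2) holds, $z\in A$, and $T$ is affordable. On this event the tree satisfies (1) by Lemma 3.3, and $T$ is a leaf that is contrastive for $x$.

Appendix D shows that sampling adds at most $8\varepsilon$ to the failure probability. Replacing $\varepsilon$ by $\varepsilon/20$ changes $L$ by a constant factor and proves the algorithmic statement.

By averaging, some outcome of steps i–iii has conditional success probability at least $1-\varepsilon$. Its tree satisfies (1) for all $k$ and explains a set of inputs of measure at least $1-\varepsilon$. ∎

## C Proof of Theorem 3.2

By the Berry–Esseen theorem, there is an absolute constant $\kappa\ge1600$ with the following property. If $Z\sim\mathrm{Bin}(n,q)$ has $q\le1/2$ and mean $\Lambda=nq\ge\kappa$, and if $\Delta=\sqrt\Lambda/10$, then
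$$\Pr(Z\le\Lambda)\ge1/3,\qquad\Pr(Z>\Lambda+\Delta)\ge0.4.\tag{12}$$
Indeed, the variance is at least $\Lambda/2$, and a standard normal variable exceeds $\sqrt2/10$ with probability greater than $0.44$.

**The classifier.** Take $n$ disjoint blocks of $\ell$ features, and let $q$ be a multiple of $m^{-\ell}$. Call a block *bad* if its word is among the first $qm^\ell$ words in lexicographic order. The number $Z(x)$ of bad blocks has law $\mathrm{Bin}(n,q)$. The set
$$A=\{x:Z(x)\le\Lambda\}$$
is increasing. Call $x$ *far* if $Z(x)>\Lambda+\Delta$. A contrastive set for a far input must meet more than $\Delta$ of its bad blocks.

Let $t=\min\{\log_2(2k),\sqrt p\}$ and $Q=p/t^2$. Fix an absolute constant $Q_0>1$ such that $8\kappa(1+\log_2Q')\le Q'$ for all $Q'\ge Q_0$.

**Case 1: $Q\ge Q_0$.** Here $k=2^{t-1}$. Take $\ell=\lceil\log_mQ\rceil$ and $n=\lfloor p/\ell\rfloor$. Then $1\le\ell\le w(Q)\le p$ and $n\ge p/(2\ell)$. The number $q_0=\kappa t^2/n$ satisfies
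$$m^{-\ell}\le1/Q\le q_0\le2\kappa\ell/Q\le1/4.$$
We can therefore choose a multiple $q$ of $m^{-\ell}$ in $[q_0,2q_0]$. Then $q\le1/2$ and $\kappa t^2\le\Lambda\le2\kappa t^2$. So (12) applies, and $\Delta\ge4t\ge t+3$.

Let $S$ be a fixed set of size at most $\Delta/(6q)$. It meets at most $|S|$ blocks. With $j=\lceil\Delta\rceil$, the probability that at least $j$ of these are bad is at most
$$\binom{|S|}{j}q^j\le\Big(\frac{e|S|q}{j}\Big)^j\le2^{-\Delta}.$$
Hence $k$ such sets explain far inputs of total measure at most $k2^{-\Delta}\le1/16$. The unexplained inputs have measure at least $0.4-1/16>1/3$. Finally,
$$\frac{\Delta}{6q}=\frac{n}{60\sqrt\Lambda}\ge\frac{p}{120\sqrt{2\kappa}\;t\,w(Q)}=\frac{s_m(p,k)}{120\sqrt{2\kappa}}.$$

**Case 2: $Q<Q_0$ and $p\ge3\kappa$.** Take $\ell=1$, $n=p$ and $q=\lfloor m/2\rfloor/m\in[1/3,1/2]$. Then (12) applies. No set of size at most $\Delta$ is contrastive for a far input. We have $\Delta\ge\sqrt{p/3}/10$, while $s_m(p,k)\le p/t\le\sqrt{Q_0p}$. So a small absolute $c$ suffices.

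**Case 3: $Q<Q_0$ and $p<3\kappa$.** Since $s_m(p,k)\le p$, choosing $c<1/(3\kappa)$ allows only empty sets. The set $A=\{x:x_1>\lfloor m/2\rfloor\}$ has measure between $1/2$ and $2/3$, which suffices. ∎

## D Computational Complexity Analysis

**Building the tree.** Only step ii uses $f$, and only when $m<\infty$. We have $\sigma_i^2=\mathbb EM_i^2-\mathbb EM_{i-1}^2$. Here $\mathbb EM_i^2$ is the probability that two samples both lie in $A$, when they share their first $i$ features and are otherwise independent.

By Hoeffding's inequality, $O(p^3\log(p/\varepsilon))$ calls estimate all these probabilities to within $1/(8p)$, except with probability $\varepsilon$. Let $\hat\sigma_i^2$ be the difference of consecutive estimates plus $1/(2p)$. When the estimates are accurate,
$$\sigma_i^2+\frac1{4p}\le\hat\sigma_i^2\le\sigma_i^2+\frac3{4p},$$
so the requirements of step ii hold. The tree is stored as a priced list of at most $p$ features.

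**Explaining an input.** Consider the exact run at an index $i\le\tau$, where $M_{i-1}\ge\eta$. For an eligible feature, the test in step iv is
$$M_i(z_{<i},x_i)<(1-\pi_i)\,M_{i-1}(z_{<i}).\tag{13}$$
To draw a replacement, repeat independent trials with $a\sim\mu_i$ and $U$ uniform on $[0,1]$ until
$$U<M_i(z_{<i},a)-M_{i-1}(z_{<i}).\tag{14}$$
The accepted value has the required law. A trial succeeds with probability $M_{i-1}\int(r_i-1)_+d\mu_i$, and a replacement is requested with probability at most $\int(r_i-1)_+d\mu_i$. Given the past, the expected number of trials at index $i$ is therefore at most $1/\eta$.

The implemented run replaces every $M$ in (13) and (14) by a fresh average of $n_0=\lceil(p/(\eta\varepsilon))^2\rceil$ calls. It aborts if more than $p/(\eta\varepsilon)$ trials are needed in total. Each estimate has mean absolute error at most $1/(2\sqrt{n_0})$, and it is independent of the uniform variable in its test.

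Couple the two runs until their first different decision. At an index $i\le\tau$, test (13) differs with probability at most $2/(\eta\sqrt{n_0})$, and each test (14) differs with probability at most $1/\sqrt{n_0}$. Summing along the exact run, a difference occurs at some $i\le\tau$ with probability at most
$$\frac{3p}{\eta\sqrt{n_0}}\le3\varepsilon.$$
By Markov's inequality, these indices exceed the trial limit with probability at most $\varepsilon$. For a good order, (6) and Lemma B.2 give $\nu(\tau\le p)\le3\varepsilon$.

Including the estimation of $\hat\sigma$, the implementation adds at most $8\varepsilon$ to the failure probability. It uses $O(p^3\varepsilon^{-18})$ samples and calls to $f$ per input. Neither this count nor the count for building the tree depends on $m$ or on the number of groups. ∎
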